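# Random projections of constant sparsity for distance geometry and polynomial systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A random projection replaces the $m$ equations of a distance geometry problem on $n$ points in $\mathbb{R}^K$ by $k$ random linear combinations. For fixed $\epsilon$, we prove that $k=O(nK)$ combinations with coefficients $\pm1$, using each equation only a constant number of times, give a Johnson-Lindenstrauss type guarantee. With high probability, for all realizations at once, the normalized projected slack objective is within a factor $1\pm\epsilon$ of an explicit mixed $\ell_1/\ell_2$ norm of the original errors. Nothing is assumed about the graph, the lengths or feasibility. The result holds for every polynomial system of bounded degree, with $k$ proportional to the number of variables. To preserve just the solution set of a distance geometry problem, three uses of each equation with Gaussian coefficients suffice. On some instances in $\mathbb{R}^3$, two uses force $k\ge m/4$, and the analogous guarantees for the pure $\ell_1$ and $\ell_2$ norms fail.

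## 1 Introduction

This paper asks how sparse a Random Projection (RP) of the constraints of the Distance Geometry Problem (DGP) can be.

A DGP instance consists of a dimension $K$, a simple graph $G=(V,E)$ with $n$ vertices and $m$ edges, and edge lengths $d_{ij}$. A realization $x:V\to\mathbb{R}^K$ has a *residual* $r(x)\in\mathbb{R}^m$, given by
$$\forall \{i,j\}\in E\qquad r_{ij}(x)=\|x_i-x_j\|_2^2-d_{ij}^2. \tag{1}$$
The task is to solve $r(x)=0$, which is **NP**-hard [14].

Liberti, Manca and Poirion [11] proposed to work with $Tr(x)$ instead, where $T$ is a sparse random $k\times m$ matrix. They pointed out an obstacle: the Johnson-Lindenstrauss Lemma (JLL) [8] covers finitely many vectors, whereas $r(x)$ ranges over a continuum. For dense $T$ one can take a union bound over a net. This fails when $T$ has a bounded number of nonzeros per column. Two given columns then occupy the same rows with probability polynomial in $1/k$, while a net has exponentially many points.

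We get around this by showing that a polynomial map can concentrate on only a few sets of coordinates, however large $m$ is. For any polynomial map $F:\mathbb{R}^D\to\mathbb{R}^m$ of degree at most $q$, we prove the following.

- Let $T$ have $s=O(q\epsilon^{-2})$ random signs per column and $k=O(q\epsilon^{-7}D)$ rows. With probability at least $1-1/k$, the quantity $\|TF(x)\|_1/s$ is within a factor $1\pm\epsilon$ of a deterministic norm of $F(x)$, for every $x$ (Theorem 4).
- Let $T$ have $q+1$ Gaussian entries per column and $k\ge30D$ rows. With probability at least $1-2/k$, the systems $TF(x)=0$ and $F(x)=0$ have the same real solutions (Theorem 7).

The DGP is the case $q=2$, $D=nK$. Section 4 gives lower bounds for it.

### 1.1 Some results about projected DGP formulations

Two formulations are used in [11]: the *slack formulation*, which amounts to $\min_x\|r(x)\|_1$, and the *quartic formulation* $\min_x\|r(x)\|_2^2$. After eliminating the slack variables, the projected formulation of [11] reads
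$$T\mathsf P\equiv\min_{x\in\mathbb{R}^{nK}}\|Tr(x)\|_1. \tag{2}$$
The error bound in [11] concerns feasible instances and exact solutions of $Tr(x)=0$ with $\|x\|_1\le\theta$. It is additive, of the form $\|r(x)\|_2=O(\theta^2\sqrt{\Delta\ln(n)/k})$, where $\Delta$ is the maximum degree. Our guarantee requires $k$ of order $nK$. In return it is multiplicative, involves neither $\theta$ nor $\Delta$, and applies to infeasible instances and to any point returned by a local solver.

### 1.2 Some results about sparse RPs

It is classical that $D+1$ generic dense combinations preserve the solutions of a polynomial system; see [15]. For linear maps, Cheung, Kwok and Lau [5] preserve rank with $O(D)$ rows and two nonzeros per column. This corresponds to $q=1$ in Theorem 7.

Zhang and Kileel [16, 17] embed polynomial images in $\ell_2$ using sub-Gaussian matrices and fast transforms, which are not column-sparse. Sparse $\ell_2$ embeddings with $O(D)$ rows are known for linear subspaces, with polylogarithmic column sparsity [4]. For general sets, the bounds of Bourgain, Dirksen and Nelson [2] depend on the position of the set relative to the coordinate axes.

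In $\ell_1$, expanders embed sparse vectors [1] and vectors with structured supports [7]. Clarkson and Woodruff [6] give sparse constant-factor sketches for linear regression with Huber-type losses. To our knowledge, no earlier result gives bounded distortion on arbitrary polynomial images with $O(D)$ rows and $O(1)$ nonzeros per column.

We borrow three ideas: the counting of zero patterns by Rónyai, Babai and Ganapathy [13], the use of norming sets in sketching [17], and the collision argument of [1]. The main new ingredient is Lemma 3, a version of the count in [13] for approximate supports.

## 2 Applying sparse RPs to the slack formulation

We use the block construction of Kane and Nelson [9]. An *$(s,B)$-projector* has $k=sB$ rows, divided into $s$ blocks of $B$ rows. Each column has one nonzero in each block, in a uniformly random row. In this section the nonzeros are uniform signs. All choices are independent.

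For $v\in\mathbb{R}^m$ we define
$$f(v)=\frac{\|Tv\|_1}{s},\qquad N(v)=\mathbb{E}f(v),\qquad \Phi(v)=\min_{y+z=v}\big(\|y\|_1+\sqrt B\,\|z\|_2\big).$$
Thus $N(v)=B\,\mathbb{E}|\sum_j\xi_jv_j|$, where the $\xi_j$ are independent, equal to $\pm1$ with probability $1/(2B)$ each, and zero otherwise. Both $N$ and $\Phi$ are norms. The norm $\Phi$ charges a few large errors in $\ell_1$ and the remaining ones in $\ell_2$.

We write $v_S$ for $v$ with the coordinates outside $S$ set to zero. For $\theta>0$, the *level set* and its *soft size* are
$$S_v(\theta)=\{j:|v_j|>\theta\},\qquad u_v(\theta)=\sum_j\min(1,v_j^2/\theta^2).$$
Note that $|S_v(\theta)|\le u_v(\theta)$. The function $u_v$ is continuous and nonincreasing, equals $|\mathrm{supp}(v)|$ near zero, and tends to zero at infinity.

**Lemma 1.** *Let $v\in\mathbb{R}^m$ and $\epsilon\in(0,1)$.*

*(a) If $|S|\le\epsilon B$, then $(1-\epsilon)\big(\|v_S\|_1+N(v_{S^c})\big)\le N(v)\le\|v_S\|_1+N(v_{S^c})$.*

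*(b) $\Phi(v)/6\le N(v)\le\Phi(v)$.*

*(c) If $u_v(\theta)\le B$, then $\theta u_v(\theta)\le\Phi(v)$ and $\theta u_v(\theta)+\int_\theta^\infty u_v(\tau)\,d\tau\le2\Phi(v)$.*

*Proof.* The upper bounds in (a) and (b) follow from $N(v)\le\|v\|_1$ and $N(v)\le\sqrt B\|v\|_2$.

(a) With probability at least $1-\epsilon$, all $\xi_j$ with $j\in S$ vanish. This event contributes at least $(1-\epsilon)N(v_{S^c})$ to $N(v)$. For $j\in S$, the event that $\xi_j$ is the only nonzero variable in $S$ has probability $B^{-1}(1-1/B)^{|S|-1}\ge(1-\epsilon)/B$. By Jensen's inequality it contributes at least $(1-\epsilon)|v_j|$. These events are disjoint.

(b) Let $S$ index the $\min(B,m)$ entries of largest magnitude, and let $z=v_{S^c}$. The same events give $N(v)\ge\|v_S\|_1/e$. This suffices if $\sqrt B\|z\|_2\le\|v_S\|_1$.

Otherwise, let $Z=\sum_j\xi_jz_j$. Then $\|z\|_\infty^2\le\|v_S\|_1^2/B^2\le\mathbb{E}Z^2$, so
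$$\mathbb{E}Z^4\le3(\mathbb{E}Z^2)^2+\|z\|_\infty^2\,\mathbb{E}Z^2\le4(\mathbb{E}Z^2)^2.$$
Hölder's inequality gives $\mathbb{E}|Z|\ge\frac12(\mathbb{E}Z^2)^{1/2}$. By Jensen's inequality, $N(v)\ge N(z)\ge\frac12\sqrt B\|z\|_2\ge\Phi(v)/4$.

(c) Let $y_j=\mathrm{sgn}(v_j)\min(1,|v_j|/\theta)$. Since $\|y\|_\infty\le1$ and $\|y\|_2^2\le B$, we have $\langle y,v\rangle\le\Phi(v)$. Coordinate by coordinate, $\theta u_v(\theta)\le\langle y,v\rangle$ and $\theta u_v(\theta)+\int_\theta^\infty u_v=2\langle y,v\rangle$. □

### 2.1 Counting level sets

Fix a polynomial map $F:\mathbb{R}^D\to\mathbb{R}^m$ of degree at most $q$, where $D,q\ge1$. Let
$$\mathcal C=\{\lambda F(x):\lambda\in\mathbb{R},\ x\in\mathbb{R}^D\},\qquad h(t)=\binom{D+qt}{D}.$$
For $t\ge1$, the usual binomial estimates give
$$\ln h(t)\le D\ln\big(e(1+qt/D)\big),\qquad \ln h(t)\le qt\ln\big(e(1+D/t)\big). \tag{3}$$

For $U\subseteq\mathbb{R}^m$, let $H_U(t)$ be the dimension of the space of forms (homogeneous polynomials) of degree $t$, restricted to $U$. It does not increase when we pass to a subset or a linear image of $U$. Substituting $\lambda F(x)$, or $\lambda F(x)-\mu F(x')$, into a form shows that
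$$H_{\mathcal C}(t)\le h(t),\qquad H_{\mathcal C-\mathcal C}(t)\le(t+1)h(t)^2. \tag{4}$$

The next lemma is the classical maximal determinant argument.

**Lemma 2.** *For any nonempty $U\subseteq\mathbb{R}^m$ and any finite family of forms $P_\alpha$ of degree $t$,*
$$\sum_\alpha\sup_{v\in U}P_\alpha(v)^2\le H_U(t)^2\,\sup_{v\in U}\sum_\alpha P_\alpha(v)^2.$$

*Proof.* It suffices to treat finite $U$ with $H=H_U(t)\ge1$. Take a basis $\varphi_1,\dots,\varphi_H$ of the restricted forms, and points $v^1,\dots,v^H\in U$ maximizing $|\det(\varphi_i(v^l))|$. By Cramer's rule, every form $P$ of degree $t$ satisfies $P(v)=\sum_lc_l(v)P(v^l)$ on $U$, with $|c_l(v)|\le1$. Hence $\sup_UP^2\le H\sum_lP(v^l)^2$. Now sum over $\alpha$. □

For $u\ge0$, define
$$\mathcal S(u)=\{S_v(\theta):v\in\mathcal C,\ \theta>0,\ u_v(\theta)\le u\}.$$

**Lemma 3.** $|\mathcal S(u)|\le e^{2u}h(\lfloor u\rfloor)^2$.

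*Proof.* Fix an integer $1\le t\le u$. For each $S\in\mathcal S(u)$ of size $t$, choose a witness $(v,\theta)$, scaled so that $\prod_{j\in S}|v_j|=1$. Let $U$ be the set of these vectors $v$.

For every $t$-element set $S'$, let $P_{S'}(v)=\prod_{j\in S'}v_j$. At the witness of $S$, since $|S\setminus S'|=|S'\setminus S|$, we have
$$P_{S'}(v)^2=\prod_{j\in S\setminus S'}\frac{\theta^2}{v_j^2}\prod_{j\in S'\setminus S}\frac{v_j^2}{\theta^2}.$$
Summing over $S'$ yields
$$\sum_{S'}P_{S'}(v)^2\le\prod_{j\in S}\Big(1+\frac{\theta^2}{v_j^2}\Big)\prod_{j\notin S}\Big(1+\frac{v_j^2}{\theta^2}\Big)\le e^{u_v(\theta)}\le e^u.$$
On the other hand, $\sup_UP_S^2\ge1$ for every $S$ being counted. By Lemma 2 there are at most $e^uh(t)^2$ such sets. Sum over $t$, add the empty set, and use $u+1\le e^u$. □

### 2.2 A sparse JLL for polynomial maps

**Theorem 4.** *There is a universal constant $C$ with the following property. Let $F:\mathbb{R}^D\to\mathbb{R}^m$ be a polynomial map of degree at most $q$, and let $\epsilon\in(0,1)$. Let $T$ be an $(s,B)$-projector with random signs, where*
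$$s\ge Cq\epsilon^{-2},\qquad k=sB\ge Cq\epsilon^{-7}D.$$
*Then*
$$\mathbf{Prob}\Big[\forall x\in\mathbb{R}^D\quad(1-\epsilon)N(F(x))\le\tfrac1s\|TF(x)\|_1\le(1+\epsilon)N(F(x))\Big]\ge1-\frac1k.$$

*Proof.* We show that, for $\epsilon\le1/2$ and with the stated probability, $|f(v)-N(v)|=O(\epsilon)\Phi(v)$ for all $v\in\mathcal C$. All implied constants are universal. The theorem then follows from Lemma 1(b) by rescaling $\epsilon$.

Since $q\le k/D$, Eq. (3) gives $\ln h(k)\le D(1+2\ln(1+k/D))$. For large $C$, we conclude that
$$h(k)\le e^{\epsilon^6k/100},\qquad \ln|\mathcal S(u)|\le2u+\epsilon^6k/50\quad\text{for }u\le B. \tag{5}$$

Put $u_1=\epsilon^4B/20$ and $u_2=\epsilon B/20$. For a set $S$ of columns, let $R(S)$ be the set of rows in which they have nonzeros. Let $\mathrm{col}(S)=s|S|-|R(S)|$ be the number of collisions, and let $\mathcal C^S=\{v_{S^c}:v\in\mathcal C\}$. We establish four properties of $T$, each failing with probability at most $1/(4k)$.

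**(A)** *For every integer $1\le u\le\epsilon B/10$ and every $S\in\mathcal S(u)$, we have $\mathrm{col}(S)\le\epsilon su$.*

We may assume that the range of $u$ is nonempty. Reveal the $s|S|\le su$ positions one at a time. Each falls in an occupied row with conditional probability at most $u/B$. With $p=\lceil\epsilon su\rceil$ and $L_u=\ln(\epsilon B/(eu))>1$, this gives
$$\mathbf{Prob}[\mathrm{col}(S)\ge p]\le\binom{su}{p}(u/B)^p\le e^{-\epsilon suL_u}.$$

Next, use Lemma 3, Eq. (3) and $1+D/u\le(1+D/B)B/u$ to obtain
$$\ln|\mathcal S(u)|\le2u+2qu\big(2+D/B+\ln(1/\epsilon)+L_u\big)\le\tfrac12\epsilon suL_u.$$
The last step uses $q\le\epsilon^2s/C$ and $qD/B\le\epsilon^7s/C$.

The function $uL_u$ increases on our range, so $uL_u\ge(L_1+u)/2$. Hence (A) fails with probability at most
$$\sum_{u\ge1}e^{-\epsilon s(L_1+u)/4}\le\frac{2e}{\epsilon B}\,e^{-\epsilon s/4}\le\frac1{4k}.$$
Here we used $\epsilon s\ge C$ and $s/\epsilon\le(\epsilon s)^3$.

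**(B)** *For every $S\in\mathcal S(u_2)$, every $w\in\mathcal C^S$ and every set $R$ of at most $\epsilon^4k$ rows,*
$$\|(Tw)_R\|_1=O\big(s\sqrt{\epsilon^3B}\big)\|w\|_2.$$

**(C)** *For every $S\in\mathcal S(u_1)$ and all $w,w'\in\mathcal C^S$,*
$$f(w-w')=O(\sqrt B)\|w-w'\|_2.$$

Fix $y\in\{0,\pm1\}^k$ and a unit vector $w$. Given the positions of the nonzeros, $y^\top Tw$ is a sum of independent signed terms with variance at most $s$. Thus $\mathbb{E}(y^\top Tw)^{2t}\le(2t-1)!!\,s^t\le(ts)^t$.

Since $T$ takes finitely many values, Lemma 2 applies to the forms $(y^\top Tw)^t$, weighted by the square roots of their probabilities. For any set $U$ of unit vectors it gives
$$\mathbb{E}\sup_{w\in U}(y^\top Tw)^{2t}\le H_U(t)^2(ts)^t.$$
Consider at most $e^{5t}$ pairs $(y,U)$, each with $H_U(t)\le e^{2t}$. By Markov's inequality, with probability at least $1-e^{-t}$ all of them satisfy
$$\sup_{w\in U}|y^\top Tw|\le e^5\sqrt{ts}. \tag{6}$$

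For (B), take $t=\lceil\epsilon^3k\rceil$, let $U$ be the unit vectors of $\mathcal C^S$, and let $y$ have at most $\epsilon^4k$ nonzeros. There are at most $(2e/\epsilon^4)^{\epsilon^4k}\le e^{4t}$ choices of $y$. By Eq. (5) and $s\ge\epsilon^{-2}$, there are at most $e^t$ choices of $S$.

For (C), take $t=k$, let $U$ be the unit vectors of $\mathcal C^S-\mathcal C^S$, and let $y\in\{\pm1\}^k$. In both cases the bound on $H_U(t)$ follows from Eq. (4)-(5), and Eq. (6) gives the claim.

**(D)** *For every $S\in\mathcal S(u_1)$, the unit vectors of $\mathcal C^S$ contain an $\epsilon^3$-net on which $|f-N|\le\epsilon^3\sqrt B$.*

Fix a maximal family of unit vectors $w^1,\dots,w^M\in\mathcal C^S$ with $\|w^i\pm w^l\|_2\ge\epsilon^3$ for $i\ne l$. The vectors $\pm w^i$ form a net. Lemma 2, applied on this family to the forms $\langle w^i,\cdot\rangle^k$, gives
$$M\le h(k)^2\big(1+Me^{-\epsilon^6k}\big).$$
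By Eq. (5), it follows that $M\le2e^{\epsilon^6k/50}$.

McDiarmid's inequality [12] states that a function of independent variables, with bounded differences $c_i$, deviates from its mean by more than $\delta$ with probability at most $2\exp(-2\delta^2/\sum c_i^2)$. Resampling one nonzero of column $j$ changes $f(w)$ by at most $2|w_j|/s$. So each $w^i$ violates (D) with probability at most $2e^{-\epsilon^6k/2}$. Since $2u_1\le\epsilon^6k/10$, a union bound using Eq. (5) shows that (D) fails with probability at most $4e^{-\epsilon^6k/4}$.

We have $\epsilon^6k\ge C^{6/7}k^{1/7}$. Therefore each of (B), (C), (D) fails with probability at most $1/(4k)$ when $C$ is large.

**Conclusion.** Assume (A)-(D). From (C), (D) and $N\le\sqrt B\|\cdot\|_2$ we get
$$\forall S\in\mathcal S(u_1)\ \ \forall w\in\mathcal C^S\qquad|f(w)-N(w)|=O(\epsilon^3\sqrt B)\|w\|_2. \tag{7}$$

Let $v\in\mathcal C$ be nonzero. We choose thresholds $\theta_1\ge\theta_2>0$ as follows. If $|\mathrm{supp}(v)|>u_i$, we require $u_v(\theta_i)=u_i$. Otherwise we take $\theta_i$ below all nonzero $|v_j|$. Put
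$$S_i=S_v(\theta_i)\in\mathcal S(u_i),\qquad a=v_{S_1},\qquad w=v_{S_1^c},\qquad z=v_{S_2^c}.$$
Either $v_{S_i^c}=0$, or Lemma 1(c) gives $\|v_{S_i^c}\|_2\le\theta_i\sqrt{u_i}\le\Phi(v)/\sqrt{u_i}$. The set $R=R(S_1)$ has at most $su_1\le\epsilon^4k$ rows. So (B) and Eq. (7) yield
$$\|(Tz)_R\|_1=O(\epsilon s)\Phi(v),\qquad|f(w)-N(w)|=O(\epsilon)\Phi(v). \tag{8}$$

For each row $\ell$, consider the numbers $|v_j|$ such that $j\in S_2$ and $T_{\ell j}\ne0$. Let $\mu_\ell$ be the largest of them (zero if there are none), and let $\lambda_\ell$ be the sum of the others. Integrating over levels gives
$$\Lambda:=\sum_\ell\lambda_\ell=\theta_2\,\mathrm{col}(S_2)+\int_{\theta_2}^\infty\mathrm{col}(S_v(\theta))\,d\theta.$$
For $\theta\ge\theta_2$ we have $\mathrm{col}(S_v(\theta))\le2\epsilon s\,u_v(\theta)$. Indeed, the level set is empty if $u_v(\theta)<1$, and otherwise (A) applies with $u=\lceil u_v(\theta)\rceil$. By Lemma 1(c), $\Lambda\le4\epsilon s\,\Phi(v)$.

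For $\ell\in R$, the maximum $\mu_\ell$ comes from $S_1$. Hence
$$|(Tv)_\ell|\ge\mu_\ell-\lambda_\ell-|(Tz)_\ell|,\qquad|(Tw)_\ell|\le\lambda_\ell+|(Tz)_\ell|.$$
Moreover $\sum_{\ell\in R}\mu_\ell\ge s\|a\|_1-\Lambda$, and $Tv$ agrees with $Tw$ outside $R$. Summing over the rows, we find
$$\|Tv\|_1\ge s\|a\|_1+\|Tw\|_1-3\Lambda-2\|(Tz)_R\|_1.$$
The triangle inequality gives $\|Tv\|_1\le s\|a\|_1+\|Tw\|_1$. By Eq. (8), $f(v)$ is therefore within $O(\epsilon)\Phi(v)$ of $\|a\|_1+N(w)$. By Lemma 1(a)-(b), so is $N(v)$. □

### 2.3 Guarantees for the projected DGP

**Corollary 5.** *Fix any DGP instance, feasible or not, and $\epsilon\in(0,1/2]$. Let $T$ be an $(s,B)$-projector with random signs, where $s\ge2C\epsilon^{-2}$, $k\ge2C\epsilon^{-7}nK$ and $B\le m$. With probability at least $1-1/k$, the following hold for every realization $x$.*

*(a) $\|r(x)\|_2\le12\|Tr(x)\|_1/s$. In particular, $Tr(x)=0$ if and only if $r(x)=0$.*

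*(b) If $x$ is optimal within a factor $\alpha$ for $T\mathsf P$, then it is optimal within a factor $\alpha\frac{1+\epsilon}{1-\epsilon}$ for $\min_xN(r(x))$.*

*(c) $\|Tr(x)\|_1/s\le\|r(x)\|_1\le12\sqrt{sm/k}\;\|Tr(x)\|_1/s$.*

*Proof.* Apply Theorem 4 to $F=r$. This gives (b), and also $\Phi(r(x))\le12f(r(x))$ by Lemma 1(b). For (a) and (c), use $\|v\|_2\le\Phi(v)$ and $f(v)\le\|v\|_1\le\sqrt{m/B}\,\Phi(v)$. □

The sparsity thus determines which problem $T\mathsf P$ approximates. For dense $T$, that is $B=1$, we have $\Phi=\|\cdot\|_2$, so $T\mathsf P$ follows the quartic formulation up to constants. For constant $s$, part (c) shows that it follows the slack formulation with distortion $O(\sqrt{m/k})$. This gives a precise form to the empirical remark in [11] on the importance of the sparsity pattern.

## 3 Preserving the solutions with three nonzeros per column

In this section the nonzeros of $T$ are independent standard Gaussians.

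**Lemma 6.** *Fix the positions of the nonzeros of $T$. Let $\Omega\subseteq\mathbb{R}^p$ be open, and let $\varphi:\Omega\to\mathbb{R}^m$ be smooth, with $\mathrm{supp}\,\varphi(y)=S$ for all $y$. If $|R(S)|>p$, then almost surely $T\varphi(y)\ne0$ for all $y\in\Omega$.*

*Proof.* In each row of $R(S)$, select one nonzero position in a column of $S$. If $T\varphi(y)=0$, the selected entries are smooth functions of $y$ and of the other entries. The bad matrices thus lie in a smooth image of a space of smaller dimension, which is a null set. □

**Theorem 7.** *Let $F:\mathbb{R}^D\to\mathbb{R}^m$ be a polynomial map of degree at most $q$. Let $T$ be a $(q+1,B)$-projector with Gaussian nonzeros and $k\ge30D$ rows. With probability at least $1-2/k$, the systems $TF(x)=0$ and $F(x)=0$ have the same real solutions. For the DGP, three blocks of $10nK$ rows suffice.*

*Proof.* Call a nonempty set $S$ a *support* if $S=\mathrm{supp}\,F(x_S)$ for some $x_S$. For supports $S,S'$ of the same size $t$, the polynomial $\prod_{j\in S}F_j$ is nonzero at $x_{S'}$ exactly when $S=S'$. These polynomials are therefore linearly independent, and there are at most $h(t)$ supports of size $t$. This is the argument of [13].

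It suffices to show that every support of size $t$ satisfies $|R(S)|>\rho$, where $\rho=\min(t-1,D)$. Indeed, if $|R(S)|>t-1$, we apply Lemma 6 to the vectors with support $S$ and one chosen coordinate equal to $1$. If $|R(S)|>D$, we apply it to $x\mapsto F(x)_S$, on the open set where these $t$ coordinates are nonzero. In either case, almost surely no value of $F$ with support $S$ lies in $\ker T$.

The condition is trivial for $t=1$, so let $t\ge2$. By the arithmetic-geometric mean inequality, all nonzeros of a column fall in a given set of $\rho$ rows with probability at most $(\rho/k)^{q+1}$. By Eq. (3), some support of size $t$ violates the condition with probability at most
$$h(t)\Big(\frac{ek}{\rho}\Big)^\rho\Big(\frac\rho k\Big)^{(q+1)t}\le\frac\rho k\Big(\frac{e^2(1+D/t)\rho}{k}\Big)^{qt}\le\frac tk\Big(\frac{2e^2D}{k}\Big)^{qt}\le\frac{t\,2^{-t}}k.$$
These bounds sum to at most $2/k$. □

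If the pattern may depend on the graph, the same lemma gives fewer rows, at the price of $2K$ nonzeros per column.

**Proposition 8.** *Given a DGP instance, let each vertex form $K$ independent Gaussian combinations of the equations of its incident edges. Almost surely, these $nK$ equations have the same solutions as $r(x)=0$.*

*Proof.* A nonempty edge set $S$ covering $p$ vertices has $|R(S)|=Kp$. By translation invariance, $r(x)_S$ depends on only $K(p-1)$ parameters. Apply Lemma 6 to each $S$. □

## 4 Assessment of the bounds

The order $nK$ for the number of rows cannot be lowered in general. For $n>K$, take a generic minimally rigid framework. It has $m=nK-\binom{K+1}2$ edges, and the Jacobian of $r$ is onto at its realization. Every small vector is then a residual, so any $T$ with $k<m$ creates false solutions.

The following lower bounds hold even when $T$ is chosen with knowledge of the instance. Parts (b) and (c) adapt arguments of Chandar [3] and of Lee, Mendel and Naor [10], respectively.

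**Theorem 9.** *For every large $n$ there is a feasible DGP instance with $K=3$, $n$ vertices and $m=\Theta(n^{11/10})$ edges, such that every real $k\times m$ matrix $T$ with at most $s$ nonzeros per column satisfies the following.*

*(a) If $s\le2$ and $Tr(x)=0$ implies $r(x)=0$, then $k\ge m/4$.*

*(b) If $\|r(x)\|_2\le\|Tr(x)\|_2\le L\|r(x)\|_2$ for all $x$, then $L^2s=\Omega(\min(m/k,\,n^{1/3}))$.*

*(c) If $\|r(x)\|_1\le\|Tr(x)\|_1\le L\|r(x)\|_1$ for all $x$, then $L=\Omega(\sqrt{m/k})$.*

*Proof.* **The instance.** Take a balanced random bipartite graph on $n-1$ vertices, with edge probability $p=n^{-9/10}$. For $t\le n^{1/3}$, some $t$ vertices span at least $6t/5$ edges with probability at most
$$(en/t)^t(2tp)^{6t/5}\le(7n^{-1/75})^t.$$
So there is a bipartite graph $G_0$ with $m_0=\Theta(n^{11/10})$ edges in which any $t$ vertices, $1\le t\le n^{1/3}$, span fewer than $6t/5$ edges.

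Give these edges length $\sqrt2$, and add an apex joined to every vertex by an edge of length $1$. For large $n$ we have $m_0\ge3m/4$. We place the apex at the origin and all other vertices on the unit sphere. The residual is then zero on the apex edges and equals $-2\langle x_i,x_j\rangle$ on $G_0$. Placing the left vertices at $\mathbf e_1$ and the right vertices at $\mathbf e_2$ shows feasibility.

**Claim.** *Let $z\in[-\frac12,\frac12]^{E(G_0)}$ have at most $n^{1/3}/12$ nonzeros. Then there are unit vectors in $\mathbb{R}^3$ with $\langle x_i,x_j\rangle=z_{ij}$ on every edge of $G_0$.*

We may assume $z\ne0$. Let $U_0$ be the set of vertices covered by the support of $z$, and start with $U=U_0$. While some path of length two or three has its ends in $U$ and its interior outside, add its interior to $U$. Each added vertex brings at least $3/2$ edges on average. As long as $|U|\le n^{1/3}$, we thus have $\frac32(|U|-|U_0|)<\frac65|U|$, that is $|U|<5|U_0|$. Since $5|U_0|+2\le n^{1/3}$, the process stops with $|U|\le n^{1/3}$.

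Every nonempty subgraph of $G_0[U]$ has a vertex of degree at most one, or two adjacent vertices of degree two. Otherwise, suppose it has $t_2$ vertices of degree two and $t_3$ others. Its number of edges is then at least $\max(2t_2,\ t_2+\frac32t_3)\ge\frac65(t_2+t_3)$, which is excluded.

We can therefore place $U$ by induction. A vertex of degree at most one is easy to place. For two adjacent vertices of degree two, we are given unit vectors $a,b$ and numbers $z_1,z_2,z_3\in[-\frac12,\frac12]$. We need unit vectors $y,y'$ with
$$\langle a,y\rangle=z_1,\qquad\langle y,y'\rangle=z_2,\qquad\langle y',b\rangle=z_3.$$
Take a unit vector $w\perp a,b$, and put $y'=z_3b+\sqrt{1-z_3^2}\,w$. At the two points $y=z_1a\pm\sqrt{1-z_1^2}\,w$, the product $\langle y,y'\rangle$ is at least $1/2$ and at most $-1/2$, respectively. So it equals $z_2$ somewhere on the circle $\langle a,y\rangle=z_1$.

By construction, each vertex outside $U$ has at most one neighbour in $U$, and those that have one are pairwise nonadjacent. Place such a vertex orthogonally to that neighbour, and also to $\mathbf e_2$ if it is a left vertex, or to $\mathbf e_1$ if it is a right vertex. Place the remaining left vertices at $\mathbf e_1$ and the remaining right vertices at $\mathbf e_2$. This proves the claim.

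From now on we only consider the columns of $T$ indexed by $G_0$.

**(a)** Suppose that $k<m_0/3$. By the claim, it suffices to find $O(\ln n)$ linearly dependent columns. We may assume that no column is zero. View the columns as edges of a multigraph on the $k$ rows, with loops allowed.

A multigraph with more than $2k$ edges has a cycle of length $O(\ln(2k))$, because it has a loop, a double edge, or a simple subgraph of minimum degree three. Remove such cycles until at most $2k$ edges remain. Their total length exceeds $k$, so two of them share a vertex. The union of these two cycles has more columns than rows, and is therefore dependent.

**(b)** By the claim, every column has Euclidean norm at least $1$, and hence an entry of magnitude at least $s^{-1/2}$. Some row contains at least $t=\min(\lceil m_0/k\rceil,\lfloor n^{1/3}/12\rfloor)$ such entries. Let $v$ carry the signs of $t$ of them, and be zero elsewhere. By the claim, $v$ is a multiple of a residual. Thus $t/\sqrt s\le\|Tv\|_2\le L\sqrt t$, which gives $t\le L^2s$.

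**(c)** By the claim, every column has $\ell_1$ norm, and hence $\ell_2$ norm, at most $L$. Place vertex $i$ at $\sigma_i\mathbf e_3$, with independent uniform signs $\sigma_i$. The residual is $-2v$, where the entries $v_{ij}=\sigma_i\sigma_j$ are centred and uncorrelated. Hence
$$m_0\le\mathbb{E}\|Tv\|_1\le\big(k\,\mathbb{E}\|Tv\|_2^2\big)^{1/2}\le L\sqrt{km_0}.\qquad□$$

By (a), three is the least column sparsity that preserves the solutions of arbitrary DGP instances with $O(nK)$ rows. By (b), Theorem 4 has no $\ell_2$-to-$\ell_2$ counterpart: with $O(n)$ rows, bounded distortion of the quartic objective needs polynomially many nonzeros per column. By (c), the distortion $O(\sqrt{m/k})$ of Corollary 5 is optimal on these instances among all linear maps, dense or sparse.

We have not optimized the powers of $\epsilon$. The results concern the nonconvex formulations, and make no claim about their semidefinite relaxations or about the running time of local solvers.

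## References

[1] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, and M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. In *Proceedings of the 46th Allerton Conference*, 2008.

[2] J. Bourgain, S. Dirksen, and J. Nelson. Toward a unified theory of sparse dimensionality reduction in Euclidean space. *Geometric and Functional Analysis*, 25, 2015.

[3] V. Chandar. *Sparse graph codes for compression, sensing, and secrecy*. PhD thesis, MIT, 2010.

[4] S. Chenakkod, M. Dereziński, X. Dong, and M. Rudelson. Optimal embedding dimension for sparse subspace embeddings. In *Proceedings of STOC*, 2024.

[5] H. Y. Cheung, T. C. Kwok, and L. C. Lau. Fast matrix rank algorithms and applications. *Journal of the ACM*, 60(5), 2013.

[6] K. Clarkson and D. Woodruff. Sketching for M-estimators: a unified approach to robust regression. In *Proceedings of SODA*, 2015.

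[7] P. Indyk and I. Razenshteyn. On model-based RIP-1 matrices. In *Proceedings of ICALP*, 2013.

[8] W. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 26:189–206, 1984.

[9] D. Kane and J. Nelson. Sparser Johnson-Lindenstrauss transforms. *Journal of the ACM*, 61(1), 2014.

[10] J. Lee, M. Mendel, and A. Naor. Metric structures in $L_1$: dimension, snowflakes, and average distortion. *European Journal of Combinatorics*, 26, 2005.

[11] L. Liberti, B. Manca, and P.-L. Poirion. Random projections for the distance geometry problem. In *Proceedings of Discrete Mathematics Days*, Santander, 2022.

[12] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*. CUP, Cambridge, 1989.

[13] L. Rónyai, L. Babai, and M. Ganapathy. On the number of zero-patterns of a sequence of polynomials. *Journal of the AMS*, 14, 2001.

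[14] J. Saxe. Embeddability of weighted graphs in $k$-space is strongly NP-hard. In *Proceedings of the 17th Allerton Conference*, pages 480–489, 1979.

[15] A. Sommese and C. Wampler. *The numerical solution of systems of polynomials arising in engineering and science*. World Scientific, 2005.

[16] Y. Zhang and J. Kileel. Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116, 2023.

[17] Y. Zhang and J. Kileel. Norming sets for tensor and polynomial sketching. arXiv:2506.05174, 2025.
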